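# Range-Restricted Barankin-Type Bound for Constrained Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lehmann-unbiased constrained Barankin-type bound (LU-CBTB) limits the weighted mean-squared-error (WMSE) of estimators whose bias is normal to the constraint set. It ignores the fact that estimators such as the constrained maximum likelihood (CML) estimator take their values in that set. We derive a range-restricted bound (R-CBTB) for arbitrary constraint sets and convex bias requirements. It contains the LU-CBTB as a special case, and it is attained. For Gaussian models with ambiguities, on any compact manifold contained in a sphere, we find its exact high signal-to-noise ratio (SNR) exponent. In a direction-of-arrival (DOA) model, the LU-CBTB places the threshold 9 dB below that of the CML estimator, however many test points are used. The R-CBTB reduces this gap to 6 dB under the same unbiasedness condition. The gap is 1.4 dB if the squared bias is at most of the order of the Cramér–Rao bound, and it tends to zero as the bias tolerance tightens. We also prove that for a planar array with unknown amplitude, the supremum of the LU-CBTB equals one at every SNR. A bound for the CML estimator in that model must therefore tolerate some tangential bias, as the R-CBTB can.

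## I. Introduction

Norm, constant-modulus and orthogonality constraints are common in signal processing. The usual benchmark under such constraints is the constrained Cramér–Rao bound [2], [3], recently extended to arbitrary sets in [4]. Its nonlocal counterpart is the constrained Barankin-type bound (CBTB) [2]. However, mean-unbiased estimators with values in a compact constraint set typically do not exist [5]. Nitzan, Routtenberg and Tabrikian therefore introduced C-unbiasedness [6], a first-order form of Lehmann-unbiasedness [7], and derived the LU-CBTB under this condition [1].

The LU-CBTB has three limitations. First, it needs smooth constraints and square-integrable likelihood ratios. Second, it needs exact C-unbiasedness. Exact requirements can be degenerate, as shown for mean-unbiasedness in [8]. Third, it does not use the range of the estimator. The cyclic and norm-constrained bounds of [9], [10] do use the range, but through second moments. Barankin-type bounds are also known to place the threshold at too low an SNR [11].

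This paper derives the R-CBTB, which addresses these limitations. It equals the smallest WMSE in its class of estimators (Theorem 1), and it improves the LU-CBTB by an explicit nonnegative term (Proposition 2). A Gaussian sidelobe at distance $d$ contributes about $e^{-d^2/2}$ to it, instead of $e^{-d^2}$ (Proposition 3). We then determine its threshold (Theorem 4). In a DOA model we prove that no choice of test points gives the CBTB or the LU-CBTB the same gain (Theorem 5). The proof includes a construction of exactly Lehmann-unbiased estimators that take values in the constraint set and have the optimal exponent. Finally, we evaluate the supremum of the LU-CBTB in the example of [1] (Claim 6).

Several of the tools are classical. Attainability under mean-unbiasedness is due to Barankin [12]. Duality was developed for general programs by Isii [13], for convex losses by Kozek [14], and for classes of mean functions by Le Cam [15]. Theorem 1 applies this method to a nonconvex range. Binary tests are used as in the Ziv–Zakai bound [16], and risk is traded between two points in the spirit of [17]. To our knowledge, the resulting bound, its threshold laws and Claim 6 are new.

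We write $\mathrm E_\eta$ for expectation under the parameter $\eta$, and $\mathrm E$ for expectation under the true parameter $\theta$. The pseudo-inverse is $(\cdot)^\dagger$, the standard Gaussian tail function is $\bar\Phi$, and $j=\sqrt{-1}$.

Section II describes the problem. Section III presents the bound and its properties, Section IV treats DOA estimation, and Section V concludes. The longer proofs are in the appendices.

## II. Constrained estimation problem

### A. Constrained model

The parameter lies in an arbitrary set $\Theta\subseteq\mathbb R^M$. The observation $x$ has densities $f(x;\eta)$ with a common support, and $L_\eta=f(x;\eta)/f(x;\theta)$. Estimators may use auxiliary randomness that is independent of $x$.

Factor the positive semidefinite weighting matrix as $W=G^TG$, with $G\in\mathbb R^{r\times M}$. Put $\psi_\eta=G\eta$, $\psi=\psi_\theta$ and $z=G\hat\theta$. Then
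$$\mathrm{WMSE}_{\hat\theta}(\theta)=\mathrm E\|z-\psi\|^2 .$$

In [1], $\Theta$ is contained in the zero set $\Theta_f$ of a continuously differentiable map with full-rank gradient. In that case $U(\eta)$ denotes a matrix whose columns are an orthonormal basis of the tangent space of $\Theta_f$ at $\eta$.

### B. Range and bias requirements

Fix a closed set $\mathcal A$ with $G\Theta\subseteq\mathcal A\subseteq\mathbb R^r$, a nonempty set $T\subseteq\Theta$, and nonempty closed convex sets $\mathcal B(\eta)\subseteq\mathbb R^r$.

**Definition 1.** The class $\mathcal E$ consists of the estimators that satisfy
$$z\in\mathcal A\ \text{ a.s.},\qquad \mathrm E_\eta z-\psi_\eta\in\mathcal B(\eta)\quad\forall\eta\in T. \tag{1}$$

Unless stated otherwise, $T=\Theta$. The main choices of bias set are as follows.

- Mean-unbiasedness corresponds to $\mathcal B(\eta)=\{0\}$.
- C-unbiasedness corresponds to $\mathcal B_C(\eta)=\{b:U^T(\eta)G^Tb=0\}$.
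- Lehmann-unbiasedness requires $\mathrm E_\eta\|z-\psi_\zeta\|^2\ge\mathrm E_\eta\|z-\psi_\eta\|^2$ for all $\zeta\in\Theta$. For finite risks it corresponds to
$$\mathcal B_L(\eta)=\{b:\ 2b^T(\psi_\zeta-\psi_\eta)\le\|\psi_\zeta-\psi_\eta\|^2\ \ \forall\zeta\in\Theta\}.$$
- A bias tolerance corresponds to a ball centered at zero.

### C. Background: CBTB and LU-CBTB

Take test points $\theta_0=\theta,\theta_1,\dots,\theta_P$. Define a matrix $D$ and a vector $t$ by their blocks
$$D^{(m,n)}=U^T(\theta_m)WU(\theta_n)\,\mathrm E[L_{\theta_m}L_{\theta_n}],\qquad t^{(m)}=U^T(\theta_m)W(\theta_m-\theta).$$
The main theorem of [1] states that, if $D$ is finite, every estimator that is C-unbiased at these points satisfies
$$\mathrm{WMSE}_{\hat\theta}(\theta)\ge\tilde B\triangleq t^TD^\dagger t. \tag{2}$$
The LU-CBTB maximizes $\tilde B$ over the test points. We write $B_{\rm LU}$ for the supremum over both the test points and their number.

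Similarly, $B_{\rm CBTB}$ is the supremum of $\mathrm{Tr}(V\Sigma^\dagger V^TW)$. Here $V$ has the columns $\theta_m-\theta$, and $\Sigma$ is the covariance matrix of $L_{\theta_1},\dots,L_{\theta_P}$.

## III. R-CBTB

### A. Derivation of R-CBTB

For test points $\theta_m\in T$ and vectors $\lambda_m\in\mathbb R^r$, define
$$\xi=\sum_m\lambda_mL_{\theta_m},\qquad g_\eta(\lambda)=\inf_{b\in\mathcal B(\eta)}\lambda^T(\psi_\eta+b-\psi),$$
$$\Lambda=2\sum_m g_{\theta_m}(\lambda_m)-\mathrm E\big[\|\xi\|^2-\mathrm{dist}^2(\psi+\xi,\mathcal A)\big]. \tag{3}$$
The integrand is nonnegative because $\psi\in\mathcal A$, so $\Lambda\in[-\infty,\infty)$ is well defined. The R-CBTB is
$$B_{\rm R}\triangleq\sup\Lambda,$$
where the supremum is over all finite collections $(\theta_m,\lambda_m)$.

**Theorem 1.** Every estimator in $\mathcal E$ satisfies
$$\mathrm{WMSE}_{\hat\theta}(\theta)\ge B_{\rm R}. \tag{4}$$
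Suppose that $B_{\rm R}<\infty$ and that at least one of the following holds:

C.1) $\mathcal A$ is compact.

C.2) $\mathrm E L_\eta^2<\infty$ for all $\eta\in T$.

Then some estimator in $\mathcal E$ attains (4).

If a finite collection achieves the supremum, a member of $\mathcal E$ attains (4) if and only if $z$ is almost surely a point of $\mathcal A$ nearest to $\psi+\xi$, and $\lambda_m^T(\mathrm E_{\theta_m}z-\psi)=g_{\theta_m}(\lambda_m)$ for all $m$.

*Proof.* See Appendix A. ∎

As in [12], the attaining estimator may depend on the point $\theta$ at which the risk is minimized. It nevertheless satisfies (1) on all of $T$. Under C.1, neither smoothness nor a moment condition is needed.

### B. Properties of R-CBTB

#### 1) Relation to LU-CBTB

**Proposition 2.** Assume C.2, $\Theta\subseteq\Theta_f$, and $\mathcal B(\eta)\subseteq\mathcal B_C(\eta)$ for all $\eta\in T$. Given $\theta_0,\dots,\theta_P\in T$, let $v=D^\dagger t$ and $\xi_*=G\sum_{m=0}^PU(\theta_m)v^{(m)}L_{\theta_m}$.

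(a) We have
$$B_{\rm R}\ge\tilde B+\mathrm E\,\mathrm{dist}^2(\psi+\xi_*,\mathcal A). \tag{5}$$

(b) If $\mathcal A$ and $G\Theta_f$ lie on the sphere of radius $R$ about the origin, then
$$B_{\rm R}\ge\tilde B+\Big(R-\sqrt{R^2-\tilde B}\Big)^2. \tag{6}$$

(c) Let $\mathcal A=\mathbb R^r$, $T=\Theta$ and $B_{\rm R}<\infty$. Then $B_{\rm R}=B_{\rm LU}$ if $\mathcal B=\mathcal B_C$, and $B_{\rm R}=B_{\rm CBTB}$ if $\mathcal B=\{0\}$.

*Proof.* See Appendix B. ∎

By (c) and Theorem 1, no bound can exceed $B_{\rm LU}$ on the basis of C-unbiasedness alone. Further information, such as the range, is necessary.

Inequality (6) is strictly better than (2) whenever $\tilde B>0$. Its square-root form is familiar from [9], [10], and its right side is at most $2\tilde B$. The full R-CBTB gains much more, as we show next.

#### 2) Relation to binary testing

Let $\beta_\eta(p)$ be the minimum of $\mathrm E\chi$ over tests $0\le\chi\le1$ with $\mathrm E_\eta\chi\ge p$.

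**Proposition 3.** Assume C.1. Let $\eta\in T$, let $e$ be a unit vector, and put $\gamma=\max_{y\in\mathcal A}e^T(y-\psi)$. If $0<u<g\le\min\{\gamma,g_\eta(e)\}$, then
$$B_{\rm R}\ge4u(\gamma-u)\,\beta_\eta\Big(\frac{g-u}{\gamma-u}\Big). \tag{7}$$

*Proof.* We may assume that $B_{\rm R}<\infty$. Let $z$ attain the bound, and put $Y=e^T(z-\psi)$. The test $\chi=\max\{Y-u,0\}/(\gamma-u)$ satisfies $\mathrm E_\eta\chi\ge(g-u)/(\gamma-u)$. Since $(Y-2u)^2\ge0$, we have $\|z-\psi\|^2\ge Y^2\ge4u(\gamma-u)\chi$. Taking expectations gives (7). ∎

Suppose that $x$ is Gaussian with identity covariance, and that its means under $\theta$ and $\eta$ are a distance $d$ apart. The Neyman–Pearson lemma gives $\beta_\eta(p)=\bar\Phi(d+\bar\Phi^{-1}(p))$.

If $\psi\notin\psi_\eta+\mathcal B(\eta)$, then $g_\eta(e)>0$ for some $e$. With the sets held fixed, we obtain
$$B_{\rm R}\ge e^{-d^2/2-O(d)},\qquad d\to\infty. \tag{8}$$
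In contrast, this test point enters (2) through $\mathrm EL_\eta^2=e^{d^2}$.

Now let $\mathcal A$ lie on the sphere of radius $R$ about the origin, and let $\mathcal B(\eta)$ lie in the ball of radius $\varepsilon$. The choice $e=\psi_\eta/R$ gives $\gamma=\|\psi_\eta-\psi\|^2/(2R)$. For $0<\varepsilon<\gamma/2$, taking $g=\gamma-\varepsilon$ and $u=\gamma/2$ yields
$$B_{\rm R}\ge\gamma^2\,\bar\Phi\big(d-\bar\Phi^{-1}(2\varepsilon/\gamma)\big). \tag{9}$$

#### 3) Threshold behavior

Consider the model
$$x=s(\theta)+n,\qquad s(\eta)=\begin{bmatrix}\sqrt\rho\,a(\eta)\\ \sqrt{\log\rho}\;c(\eta)\end{bmatrix},\qquad n\sim\mathcal N(0,I),\qquad\rho\to\infty, \tag{10}$$
under the following conditions:

C.3) $\Theta$ is a compact smooth submanifold of positive dimension, without boundary, that lies on a sphere about the origin. Moreover, $G=I$ and $\mathcal A=\Theta$.

C.4) The maps $a$ and $c$ are smooth, $a$ is an immersion, and $(a,c)$ is injective.

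The first block is accurate but ambiguous, like a long baseline. The second block resolves the ambiguity, and its logarithmic scaling places the model in the threshold region. Define
$$\delta(\eta)=\min\{\|c(\zeta)-c(\eta)\|:\ \zeta\ne\eta,\ a(\zeta)=a(\eta)\},$$
with $\min\emptyset=\infty$. Put $\delta=\delta(\theta)$ and $\delta_*=\inf_\eta\delta(\eta)$.

The *exponent* of a quantity $B$ is $\mathrm{ex}(B)=-\lim_{\rho\to\infty}\log B/\log\rho$. The Cramér–Rao bound has exponent one. The *threshold* of $B$ is the value of $\delta^2$ below which its exponent is smaller than one. Since $\delta^2$ is proportional to the SNR of the second block, we express ratios of thresholds in dB.

**Theorem 4.** Assume C.3, C.4 and $\delta<\infty$. Let $\mathcal B(\eta)$ be the ball of radius $\rho^{-\kappa}$, where $\frac12\le\kappa<\min\{1,\delta_*^2/8\}$. Then the CML estimator belongs to $\mathcal E$ for all large $\rho$, and
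$$\mathrm{ex}(B_{\rm R})=\min\Big\{1,\frac{(\delta-\sqrt{2\kappa})^2}{2}\Big\}, \tag{11}$$
$$\mathrm{ex}(\mathrm{WMSE}_{\rm CML})=\min\Big\{1,\frac{\delta^2}{8}\Big\}. \tag{12}$$

*Proof.* See Appendix C. ∎

At a worst-case point, where $\delta=\delta_*$, the thresholds in (11) and (12) are $2(1+\sqrt\kappa)^2$ and $8$. They agree as $\kappa\to1$. This limit is natural, because on a sphere the WMSE is at most $2R$ times the bias norm. The value $\kappa=\frac12$ is a much weaker requirement: it only limits the squared bias to the order of the Cramér–Rao bound. Even then the two thresholds are less than 1.4 dB apart.

## IV. Examples: DOA estimation

In both examples, the parameter of interest is $\nu=[\cos\omega,\sin\omega]^T$, which we identify with $e^{j\omega}$. The risk is $\mathrm E\|\hat\nu-\nu\|^2$.

### A. Array with two phase modes

Let $N\ge3$ be an integer, let $\delta>0$, and let
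$$x_1=\sqrt\rho\,e^{jN\omega}+n_1,\qquad x_2=\sqrt{\rho_2}\,e^{j\omega}+n_2,\qquad\rho_2=\frac{\delta^2\log\rho}{4\sin^2(\pi/N)}. \tag{13}$$
The real and imaginary parts of $n_1,n_2$ are independent standard Gaussian variables. This is model (10) with $\delta(\eta)\equiv\delta$. Here $\mathcal B_C(\nu)=\mathbb R\nu$ and $\mathcal B_L(\nu)=[-1,\infty)\nu$.

In this model we can impose unbiasedness exactly, and so compare the bounds directly.

**Theorem 5.** In model (13), let $\mathcal A$ be the unit circle.

(a) $\mathrm{ex}(B_{\rm LU})=\mathrm{ex}(B_{\rm CBTB})=\min\{1,\delta^2\}$.

(b) If $\mathcal B=\mathcal B_C$ or $\mathcal B=\mathcal B_L$, then $\mathrm{ex}(B_{\rm R})=\min\{1,\delta^2/2\}$.

(c) If $\mathcal B=\mathcal B_L\cap\{\|b\|\le\rho^{-\kappa}\}$ with $0<\kappa<\min\{1,\delta^2/8\}$, then (11) holds.

(d) The CML estimator satisfies (12). For large $\rho$ it belongs to the classes in (b) and (c).

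*Proof.* See Appendix D. ∎

Thus, for $\delta^2<2$ and under the unbiasedness condition of [1], the ratio $B_{\rm R}/B_{\rm LU}$ grows as a power of the SNR. The resulting thresholds are listed below.

| Quantity | Threshold $\delta^2$ | Gap to CML |
|---|---|---|
| CBTB and LU-CBTB, any number of test points | $1$ | 9.03 dB |
| R-CBTB, C-unbiased or Lehmann-unbiased | $2$ | 6.02 dB |
| R-CBTB, Lehmann-unbiased, bias at most $\rho^{-1/2}$ | $3+2\sqrt2$ | 1.38 dB |
| R-CBTB, Lehmann-unbiased, bias at most $\rho^{-\kappa}$ | $2(1+\sqrt\kappa)^2$ | tends to 0 as $\kappa\to1$ |
| CML estimator | $8$ | 0 dB |

### B. Planar array with unknown amplitude

Let
$$x=\alpha e^{j\phi}a(\nu)+n,\qquad a_q(\nu)=e^{jp_q^T\nu},\quad q=1,\dots,Q. \tag{14}$$
The sensor positions $p_q\in\mathbb R^2$ are arbitrary, and $n$ is circular Gaussian noise with known covariance $\sigma^2I$. The amplitude $\alpha\in(0,\infty)$ and the phase $\phi$, which lies in a given set, are nuisance parameters. The circular array studied in [1] is a special case.

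**Claim 6.** In model (14), every uniformly C-unbiased estimator with finite WMSE at one point has $\mathrm E_\eta\hat\nu=0$ for all $\eta$. Consequently, $B_{\rm LU}=1$ at every SNR.

*Proof.* See Appendix E. ∎

Hence no estimator whose WMSE is below one at some point is uniformly C-unbiased. The C-bias of the CML estimator is numerically small in the simulations of [1], but it cannot vanish identically. With enough test points, the LU-CBTB exceeds the high-SNR WMSE of that estimator. Theorem 1 remains applicable, with any tolerance sets that contain the CML bias.

## V. Conclusion

The R-CBTB is the exact minimum WMSE under range and bias requirements, and the LU-CBTB is its special case with unrestricted range. In model (13), the range alone raises the predicted threshold by 3 dB. Together with a bias tolerance, it brings the prediction arbitrarily close to the CML threshold. These threshold results are asymptotic and concern exponents. At finite SNR, (5)–(7) and (9) give explicit lower bounds, while the full R-CBTB requires numerical maximization.

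## Appendix A: Proof of Theorem 1

Translate $\mathbb R^r$ so that $\psi=0$. Define
$$H(\xi)=\|\xi\|^2-\mathrm{dist}^2(\xi,\mathcal A)=\max_{y\in\mathcal A}\{2\xi^Ty-\|y\|^2\}.$$
For a member of $\mathcal E$ we have $\|z\|^2\ge2\xi^Tz-H(\xi)$, with equality exactly when $z$ is a nearest point to $\xi$. Also,
$$\mathrm E[\xi^Tz]=\sum_m\lambda_m^T\mathrm E_{\theta_m}z\ge\sum_mg_{\theta_m}(\lambda_m).$$
These two inequalities give (4) and the equality conditions. It remains to prove attainment.

*Convexification.* Let
$$\varphi(u)=\inf\Big\{\sum_{i=0}^r\alpha_i\|y_i\|^2:\ y_i\in\mathcal A,\ \alpha_i\ge0,\ \sum_i\alpha_i=1,\ \sum_i\alpha_iy_i=u\Big\}.$$
This is the convex hull of the function that equals $\|y\|^2$ on $\mathcal A$ and $+\infty$ elsewhere. For a proper lower semicontinuous function of superlinear growth, the convex hull is lower semicontinuous, and the infimum is attained wherever it is finite [18, Cor. 3.47]. Clearly $\varphi(u)\ge\|u\|^2$, with equality on $\mathcal A$.

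Let $K_t$ be the set of square-integrable functions $u(x)$ with $\mathrm E\varphi(u)\le t$. It is convex and bounded, and it is closed by Fatou's lemma. Hence it is weakly compact in $L^2$.

For $\eta\in T$, the map $u\mapsto\mathrm E[uL_\eta]$ is weakly continuous on $K_t$. Under C.2 this is immediate. Under C.1 the members of $K_t$ are uniformly bounded, so the map is a uniform limit of the maps obtained by truncating $L_\eta$.

*Finitely many requirements.* Fix $\theta_1,\dots,\theta_P\in T$. Let $\mathcal C$ be the set of points $(t,w_1,\dots,w_P)$ for which some $u\in K_t$ satisfies
$$\mathrm E[uL_{\theta_m}]-w_m\in\psi_{\theta_m}+\mathcal B(\theta_m)\quad\forall m.$$
This set is nonempty and convex. It is closed by the compactness and continuity just shown.

Suppose that $(B_{\rm R},0)\notin\mathcal C$. Strict separation gives $\alpha$, $\lambda_m$ and $\epsilon>0$ such that
$$\alpha t-2\sum_m\lambda_m^Tw_m\ge\alpha B_{\rm R}+\epsilon\quad\text{on }\mathcal C. \tag{15}$$
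Since $t$ can be increased within $\mathcal C$, we have $\alpha\ge0$. We may take $\alpha=1$. If $\alpha>0$, divide by $\alpha$. If $\alpha=0$, multiply the $\lambda_m$ by a large constant and use $t\ge0$.

Let $u$ be a measurable nearest point of $\mathcal A$ to $\xi$. It is bounded under C.1, and $\|u\|\le2\|\xi\|$ always, so $u\in L^2$ under either condition. In (15), substitute $t=\mathrm E\|u\|^2$ and $w_m=\mathrm E[uL_{\theta_m}]-\psi_{\theta_m}-b_m$. Taking the infimum over $b_m\in\mathcal B(\theta_m)$ gives $\Lambda\ge B_{\rm R}+\epsilon$, a contradiction.

*All requirements.* We have shown that the weakly compact sets
$$\{u\in K_{B_{\rm R}}:\ \mathrm E[uL_\eta]\in\psi_\eta+\mathcal B(\eta)\},\qquad\eta\in T,$$
have the finite intersection property. They therefore share an element $u$.

The minimizers in the definition of $\varphi$ have a Borel graph. By the measurable selection theorem, we can choose minimizers $\alpha_i(x),y_i(x)$ for $u(x)$ measurably, outside a null set. Let $z=y_i(x)$ with probability $\alpha_i(x)$.

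Then $\mathrm E\|z\|^2=\mathrm E\varphi(u)\le B_{\rm R}$. Under either condition, $z$ is integrable for each $\eta\in T$, and $\mathrm E_\eta z=\mathrm E[uL_\eta]$. Thus $z$ satisfies (1) and attains (4). ∎

## Appendix B: Proof of Proposition 2

For any $v$, put $\lambda_m=GU(\theta_m)v^{(m)}$. This vector is orthogonal to $\mathcal B_C(\theta_m)$, so
$$\Lambda=2v^Tt-v^TDv+\mathrm E\,\mathrm{dist}^2(\psi+\xi,\mathcal A). \tag{16}$$
The choice $v=D^\dagger t$ gives (a).

In (b), $\|G\eta\|$ is constant on $\Theta_f$, so $\lambda_m^T\psi_{\theta_m}=0$. Hence $\psi^T\mathrm E\xi_*=-v^Tt=-\tilde B$, and $\mathrm E\|\psi+\xi_*\|^2=R^2-\tilde B$. The triangle inequality in $L^2$ now gives
$$\mathrm E\,\mathrm{dist}^2(\psi+\xi_*,\mathcal A)\ge\mathrm E\big(R-\|\psi+\xi_*\|\big)^2\ge\Big(R-\sqrt{R^2-\tilde B}\Big)^2 .$$

In (c), we may always include $\theta$ among the test points. If $\mathcal B=\mathcal B_C$, multipliers that are not of the above form give $\Lambda=-\infty$. The distance term in (16) vanishes, and the supremum over $v$, being finite, equals $t^TD^\dagger t$.

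If $\mathcal B=\{0\}$, maximizing over $\lambda_0$ centers $\xi$. With $X=[\lambda_1,\dots,\lambda_P]$, this leaves $2\mathrm{Tr}(X^TGV)-\mathrm{Tr}(X\Sigma X^T)$. Its supremum, being finite, equals $\mathrm{Tr}(V\Sigma^\dagger V^TW)$. ∎

## Appendix C: Proof of Theorem 4

Write $\ell=\log\rho$. For fixed $u>0$,
$$\Pr(\|n\|\ge u\sqrt\ell)=\rho^{-u^2/2+o(1)}. \tag{17}$$
Only Step 4 uses the assumption $\kappa\ge\frac12$.

*Step 1: a penalized estimator.* We modify the CML estimator so that it favors $\theta$, in the manner of Hodges' superefficient estimator. Choose
$$\kappa<\kappa'<\min\{1,\delta_*^2/8\},\qquad 2\sqrt{2\kappa'}<\delta'<\delta,\qquad\tau_0=\delta'\big(\delta'/2-\sqrt{2\kappa'}\big).$$
Note that $0<\tau_0<\delta'^2/2$.

Since $a$ is an immersion of a compact manifold, there are $r_0,c_0>0$ such that $\|a(\zeta)-a(\eta)\|\ge c_0\|\zeta-\eta\|$ whenever $\|\zeta-\eta\|\le r_0$.

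By compactness, there is $r_1\in(0,r_0)$ with the following property. If $\|\zeta-\eta\|\ge r_0$ and $\|a(\zeta)-a(\eta)\|\le r_1$, then $\|c(\zeta)-c(\eta)\|\ge2\sqrt{2\kappa'}$. If, in addition, $\zeta$ or $\eta$ is within $r_1$ of $\theta$, then $\|c(\zeta)-c(\eta)\|\ge\delta'$. Indeed, a limit of violating pairs would contradict the definition of $\delta_*$ or of $\delta$.

Let $w:\Theta\to[0,1]$ be smooth, with $w(\theta)=1$, and zero outside the $r_1$-ball about $\theta$. For $\tau\in\{0,\tau_0\}$, let $\hat\theta$ be a measurable minimizer of
$$\tfrac12\|x-s(\zeta)\|^2-\tau\ell\,w(\zeta),\qquad\zeta\in\Theta.$$
The case $\tau=0$ is the CML estimator. Under the parameter $\eta$, put $\Delta=s(\hat\theta)-s(\eta)$. Comparison with $\zeta=\eta$ gives
$$\tfrac12\|\Delta\|^2\le\|n\|\,\|\Delta\|+\tau\ell\,\big(w(\hat\theta)-w(\eta)\big). \tag{18}$$

*Step 2: its bias and risk.* Work on the event $\|n\|\le2\sqrt\ell$, whose complement has probability $\rho^{-2+o(1)}$. All estimates below are uniform in $\eta$. By (18), $\|\Delta\|=O(\sqrt\ell)$. Hence $\|a(\hat\theta)-a(\eta)\|=O(\sqrt{\ell/\rho})$, which is at most $r_1$ for large $\rho$.

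First suppose that $\|\hat\theta-\eta\|<r_0$. Then $\|\hat\theta-\eta\|=O(\sqrt{\ell/\rho})$. Let $A_\zeta$ be the differential of $a$ at $\zeta$, composed with the projection onto the tangent space, and let $n_1$ be the first block of $n$. The stationarity equation, divided by $\rho$, reads
$$A_{\hat\theta}^T\big(\rho^{-1/2}n_1-a(\hat\theta)+a(\eta)\big)=O(\ell/\rho).$$
We may replace $A_{\hat\theta}$ by $A_\eta$, and $a(\hat\theta)-a(\eta)$ by $A_\eta(\hat\theta-\eta)$, at a cost of $O(\ell/\rho)$. The normal component of $\hat\theta-\eta$ is also $O(\ell/\rho)$. Therefore
$$\hat\theta-\eta=\rho^{-1/2}A_\eta^\dagger n_1+O(\ell/\rho). \tag{19}$$

Next suppose that $\|\hat\theta-\eta\|\ge r_0$, and call this event an outlier. If $w(\hat\theta)=0$, then (18) gives $\|n\|\ge\|\Delta\|/2\ge\sqrt{2\kappa'\ell}$. If $w(\hat\theta)>0$, then $\|\Delta\|\ge\delta'\sqrt\ell$, and
$$\|n\|\ge\frac{\|\Delta\|}2-\frac{\tau_0\ell}{\|\Delta\|}\ge\sqrt{2\kappa'\ell}.$$

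Thus (19) holds on the symmetric event $\|n\|<\sqrt{2\kappa'\ell}$, on which its linear term integrates to zero. The bias norm is therefore at most $O(\ell/\rho)+\rho^{-\kappa'+o(1)}$. For large $\rho$ this is below $\rho^{-\kappa}$, so both estimators belong to $\mathcal E$.

Under $\eta=\theta$, an outlier has $w(\hat\theta)=0$ and $\|\Delta\|\ge\delta'\sqrt\ell$. Since $2\tau<\delta'^2$, (18) gives
$$\|n\|\ge\frac{\|\Delta\|}2+\frac{\tau\ell}{\|\Delta\|}\ge\Big(\frac{\delta'}2+\frac\tau{\delta'}\Big)\sqrt\ell .$$
By (17),
$$\mathrm{WMSE}_{\hat\theta}(\theta)\le O(\ell/\rho)+\rho^{-(\delta'/2+\tau/\delta')^2/2+o(1)}.$$
Let $\delta'\uparrow\delta$ and $\kappa'\downarrow\kappa$. The case $\tau=\tau_0$ gives the upper bound on $B_{\rm R}$ needed for (11). The case $\tau=0$ gives the upper bound on the CML risk needed for (12).

*Step 3: outliers of the CML estimator.* Let $\eta_1$ attain the minimum that defines $\delta$, and put $\Delta_1=s(\eta_1)-s(\theta)$. Its first block is zero, and its norm is $\delta\sqrt\ell$. For $0<\epsilon<\frac12$, the event $\|n-(\frac12+\epsilon)\Delta_1\|\le1$ has probability $\rho^{-(1/2+\epsilon)^2\delta^2/2+o(1)}$.

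On this event, $\|x-s(\eta_1)\|\le(\frac12-\epsilon)\delta\sqrt\ell+1$. On the other hand, $\|x-s(\zeta)\|\ge\frac12\delta\sqrt\ell-1$ whenever $\|c(\zeta)-c(\theta)\|\le\epsilon\delta$. For large $\rho$, the CML estimate therefore lies outside a fixed neighborhood of $\theta$. Letting $\epsilon\downarrow0$ shows that its WMSE is at least $\rho^{-\delta^2/8+o(1)}$.

*Step 4: lower bounds on $B_{\rm R}$.* Apply (9) at $\eta_1$, with $d=\delta\sqrt\ell$ and $\varepsilon=\rho^{-\kappa}$. This gives
$$B_{\rm R}\ge\rho^{-(\delta-\sqrt{2\kappa})^2/2+o(1)}.$$

Next take $\eta\in\Theta$ with $\|\eta-\theta\|=2\rho^{-1/2}$, so that $\mathrm EL_\eta^2=O(1)$. Since $\kappa\ge\frac12$, every member of $\mathcal E$ satisfies
$$\rho^{-1}\le\|\mathrm E_\eta\hat\theta-\theta\|^2\le\mathrm{WMSE}_{\hat\theta}(\theta)\,\mathrm EL_\eta^2 .$$
By Theorem 1, $B_{\rm R}$ is at least a constant multiple of $1/\rho$, and hence so is the CML risk. This completes the proof of (11) and (12). ∎

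## Appendix D: Proof of Theorem 5

By rotation symmetry, we may take the true angle to be zero. Write $\ell=\log\rho$.

### 1) Lower bounds and part (d)

With one test point, at the angle $h$, (2) becomes
$$\tilde B=\frac{\sin^2h}{e^{d^2(h)}-\cos^2h},\qquad d^2(h)=4\rho\sin^2\frac{Nh}2+4\rho_2\sin^2\frac h2 .$$
The choices $h=\rho^{-1/2}$ and $h=2\pi/N$ show that $B_{\rm LU}$ is at least a constant multiple of $\max\{\rho^{-1},\rho^{-\delta^2}\}$. By (5), the same holds for $B_{\rm R}$.

Since $N\ge3$, the line $\mathbb Re^{2\pi j/N}$ does not contain the point $1$. Hence (8) and (9), with $d=\delta\sqrt\ell$, give the remaining lower bounds in (b) and (c).

The CML estimate is almost surely unique. By rotation and reflection symmetry, its mean is a real multiple of $\nu$. By Step 2 of Appendix C, its bias tends to zero and meets the tolerance in (c). It is therefore Lehmann-unbiased for large $\rho$. Steps 2 and 3 of Appendix C, together with the lower bound on $B_{\rm LU}$, give (12).

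### 2) Upper bound in part (a)

By Proposition 2, it suffices to bound $\Lambda$ for $\mathcal A=\mathbb R^2$ and $\mathcal B=\{0\}$.

The function $\Gamma(\omega)=e^{-d^2(\omega)/2}$ is the characteristic function of $Y=NY_1+Y_2$. Here $Y_1$ and $Y_2$ are independent. Each is a difference of two independent Poisson variables, with means $\rho/2$ for $Y_1$ and $\rho_2/2$ for $Y_2$. Let $p_k=\Pr(Y=k)$. A Gaussian integral gives
$$\mathrm E[L_\omega L_{\omega'}]=\frac{\Gamma(\omega-\omega')}{\Gamma(\omega)\Gamma(\omega')}.$$
Regard $\lambda_m$ as a complex number, and put $A_k=\sum_m\lambda_me^{-jk\omega_m}/\Gamma(\omega_m)$. Then
$$\Lambda=\sum_k\big[2(p_{k-1}-p_k)\,\mathrm{Re}A_k-p_k|A_k|^2\big]\le\sum_k\frac{(p_{k-1}-p_k)^2}{p_k}=\chi^2(Y+1\,\|\,Y),$$
where $\chi^2$ denotes the chi-square divergence between the two laws.

Let $\pi_i=\Pr(Y_2\equiv i\bmod N)$. Discrete Fourier inversion gives $\pi_i=N^{-1}+O(\rho^{-\delta^2/2})$. Splitting the sum by residue classes yields
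$$\chi^2(Y+1\,\|\,Y)=\sum_i\frac{(\pi_{i-1}-\pi_i)^2}{\pi_i}+\sum_i\frac{\pi_{i-1}^2}{\pi_i}\chi_i^2. \tag{20}$$
Here $\chi_i^2$ is the divergence between the two laws, each conditioned on the residue $i$. The first sum is $O(\rho^{-\delta^2})$.

Let $Y_2'$ and $Y_2''$ be independent copies of $Y_2$, conditioned on the residues $i-1$ and $i$. Then $Z=(Y_2'+1-Y_2'')/N$ is an integer. Define $\Psi(k)=\chi^2(Y_1+k\,\|\,Y_1)$. Joint convexity of $\chi^2$ and symmetry of $Y_1$ give $\chi_i^2\le\mathrm E\Psi(|Z|)$.

For a Poisson variable $X$ with mean $\mu$, the falling factorials satisfy
$$\mathrm E[(X)_k^2]=\sum_{l=0}^k\binom kl^2l!\,\mu^{2k-l}\le\mu^k(\mu+k)^k. \tag{21}$$
The likelihood ratio of $X+k$ with respect to $X$ is $(X)_k/\mu^k$. By data processing and (21),
$$\Psi(k)\le\sum_{l\ge1}\frac{(k)_l^2}{l!}\Big(\frac2\rho\Big)^l,$$
and the right side is increasing in the integer $k\ge0$.

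Now $|Z|$ is at most the sum of the four Poisson variables that form $Y_2'$ and $Y_2''$. Before conditioning, this sum is Poisson with mean $\mu=2\rho_2=O(\ell)$. For large $\rho$, the conditioning event has probability at least $1/(2N^2)$. Using (21) again,
$$\chi_i^2\le2N^2\sum_{l\ge1}\frac1{l!}\Big(\frac{2\mu(\mu+l)}\rho\Big)^l\le2N^2\sum_{l\ge1}\Big(\frac{2e\mu(\mu+1)}\rho\Big)^l=O(\ell^2/\rho).$$
Hence $B_{\rm LU}\le B_{\rm CBTB}=O(\rho^{-\delta^2}+\ell^2/\rho)$, which proves (a).

### 3) Upper bounds in parts (b) and (c)

Put $\kappa=0$ for part (b). Choose $\kappa<\kappa'<\min\{1,\delta^2/8\}$, and let $\tau=\delta(\delta/2-\sqrt{2\kappa'})$. We first build an estimator with the desired error probabilities, and then make it exactly Lehmann-unbiased.

*A preliminary estimator.* The *candidates* are the $N$ angles $\zeta$ with $e^{jN\zeta}=x_1/|x_1|$. Under the parameter $\omega$, the correct candidate is $\omega+\zeta_0$, where $\zeta_0=\angle(x_1e^{-jN\omega})/N$. The variable $\zeta_0$ is symmetric, and $|\zeta_0|\le\pi|n_1|/\sqrt\rho$.

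Let $\hat\omega$ be the candidate that maximizes $\mathcal L(\zeta)=-\frac12|x_2-\sqrt{\rho_2}e^{j\zeta}|^2$. Define
$$F=\{1\le k<N:\ \mathcal L(\hat\omega+2\pi k/N)\ge\mathcal L(\hat\omega)-\tau\ell\},\qquad w(\zeta)=\Big|\frac1N\sum_{k=0}^{N-1}e^{jk\zeta}\Big|^2 .$$
The values of $w$ at the $N$ candidates sum to one, and $1-w(\zeta)=O(\zeta^2)$. For each $k\in F$, set $\tilde\omega=\hat\omega+2\pi k/N$ with probability $w(\hat\omega+2\pi k/N)$. With the remaining probability, set $\tilde\omega=\hat\omega$.

The law of $(\hat\omega-\omega,\zeta_0,F)$ does not depend on $\omega$. Put
$$p=\rho^{-1}+\Pr\nolimits_\omega(\hat\omega\ne\omega+\zeta_0\text{ or }F\ne\emptyset),\qquad q=\rho^{-1}+\Pr\nolimits_0(\tilde\omega\ne\zeta_0).$$
Then $q\le p$. We claim that
$$p\le\rho^{-\kappa'+o(1)},\qquad q\le O(\rho^{-1})+\rho^{-(\delta-\sqrt{2\kappa'})^2/2+o(1)}. \tag{22}$$

To prove this, let $n'=x_2-\sqrt{\rho_2}e^{j(\omega+\zeta_0)}$. The bound on $\zeta_0$ gives $|n'|\le(1+o(1))\|n\|$. For a wrong candidate $\zeta$, put $\Delta=\sqrt{\rho_2}(e^{j\zeta}-e^{j(\omega+\zeta_0)})$. Then $|\Delta|\ge\delta\sqrt\ell$, and
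$$\mathcal L(\zeta)-\mathcal L(\omega+\zeta_0)\le|n'|\,|\Delta|-|\Delta|^2/2 .$$
The event in $p$ requires this difference to be at least $-\tau\ell$ for some wrong candidate. This forces $|n'|\ge\sqrt{2\kappa'\ell}$.

Similarly, a difference above $\tau\ell$ forces $|n'|\ge(\delta-\sqrt{2\kappa'})\sqrt\ell$. If no difference is that large and $\omega=0$, then $\tilde\omega=\zeta_0$ with conditional probability at least $w(\zeta_0)=1-O(\zeta_0^2)$. Now (22) follows from (17).

*The mean operators.* For a trigonometric polynomial $\phi$, define
$$\mathsf R\phi(\omega)=\mathrm E_\omega\phi(\hat\omega),\qquad\mathsf K\phi(\omega)=\mathrm E_\omega\phi(\tilde\omega),\qquad\mathsf S=\mathsf I-\mathsf K .$$
The operator $\mathsf R$ is a convolution, so it does not increase the degree. Moreover,
$$\mathsf K\phi=\mathsf R\phi+\mathrm E_\omega\sum_{k\in F}w(\hat\omega+2\pi k/N)\big[\phi(\hat\omega+2\pi k/N)-\phi(\hat\omega)\big].$$
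Since the law of $(\hat\omega-\omega,F)$ is fixed, $\mathsf K\phi$ is a trigonometric polynomial of degree at most $\deg\phi+N-1$. By reflection symmetry, $\mathsf K$ preserves the property of having real Fourier coefficients.

Fix an integer $J>1/\kappa'$, so that $p^J\le q$ for large $\rho$. Below, constants depend only on $N$ and $J$, and norms of functions are supremum norms.

Symmetry of $\zeta_0$ gives $|\mathrm E\phi(\omega+\zeta_0)-\phi(\omega)|\le\frac12\|\phi''\|\,\mathrm E\zeta_0^2$. By Bernstein's inequality, polynomials of degree at most $2+JN$ therefore satisfy
$$\|\mathsf S\phi\|\le Cp\|\phi\|,\qquad|\mathsf S\phi(0)|\le Cq\|\phi\|,\qquad\|\phi-\mathsf R\phi\|\le Cp\|\phi\|. \tag{23}$$
In particular, for large $\rho$ the operator $\mathsf R$ is invertible on these polynomials, with $\|\mathsf R^{-1}\|\le2$.

*Exact unbiasedness.* For a constant $A>0$ chosen below, let
$$v(\omega)=q+p(1-\cos\omega),\qquad m(\omega)=(1-Av(\omega))e^{j\omega}.$$
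For large $\rho$ we have $\|m\|\le1$. We apply finitely many steps of iterated bias correction [19], and remove the remainder exactly by means of $\mathsf R^{-1}$:
$$h=\sum_{i=0}^{J-1}\mathsf S^im,\qquad u=h(\tilde\omega)+(\mathsf R^{-1}\mathsf S^Jm)(\hat\omega).$$
Since $\mathsf Kh=m-\mathsf S^Jm$, we have $\mathrm E_\omega u=m(\omega)$ for every $\omega$.

*The range.* We show that $|u|\le1$. Let $y=e^{-j\omega}(h-m)$. By (23), $\|y\|\le Cp$ and $|y(0)|\le Cq$. The polynomial $y$ has bounded degree and real coefficients, so $\mathrm{Re}\,y$ is even and $\mathrm{Im}\,y$ is odd. For $|\omega|\le\pi$, Bernstein's inequality gives
$$|\mathrm{Re}\,y|\le C(q+p\omega^2),\qquad|\mathrm{Im}\,y|\le Cp|\omega| .$$
Hence $|\mathrm{Re}\,y|+(\mathrm{Im}\,y)^2\le C_1v$. Also, $\|\mathsf R^{-1}\mathsf S^Jm\|\le C_2p^J\le C_2v$. The constants $C_1$ and $C_2$ do not depend on $A$, so we may set $A=C_1+C_2$.

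We have $|h|=|1-Av+y|$, and $\sqrt{\alpha^2+\beta^2}\le\alpha+\beta^2$ for $\alpha\ge\frac12$. Thus, for large $\rho$,
$$|h|\le1-(A-C_1)v\le1-C_2q .$$
The second term of $u$ has modulus at most $C_2p^J\le C_2q$. Therefore $|u|\le1$.

Finally, let $\hat\nu=\pm u/|u|$ with probabilities $(1\pm|u|)/2$, where $u/|u|$ is read as $1$ if $u=0$. This estimator takes values on the circle and has mean $(1-Av(\omega))\nu$. It is therefore exactly Lehmann-unbiased. Its bias norm is at most $3Ap$, which is below $\rho^{-\kappa}$ for large $\rho$. Its WMSE at $\omega=0$ is $2-2m(0)=2Aq$. Applying (22) and letting $\kappa'\downarrow\kappa$ completes (b) and (c). ∎

## Appendix E: Proof of Claim 6

Fix $\phi$. Let $u(x)$ be the conditional mean of $\hat\nu$ given $x$, and let $f_0$ be the noise density. Finite WMSE and the Cauchy–Schwarz inequality give $\int\|u\|e^{C\|x\|}f_0\,dx<\infty$ for every $C$. We may therefore expand
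$$e^{Q\alpha^2/\sigma^2}\mathrm E_\eta\hat\nu=\int u(x)\exp\Big(\frac{2\alpha}{\sigma^2}\mathrm{Re}\{x^He^{j\phi}a(\nu)\}\Big)f_0(x)\,dx=\sum_{k\ge0}\alpha^km_k(\omega).$$
Each $m_k$ is a polynomial in the $a_q$ and their conjugates. It is thus a finite sum $\sum_pc_pe^{jp^T\nu(\omega)}$, with distinct $p\in\mathbb R^2$ and with $c_p\in\mathbb C^2$.

C-unbiasedness for all $\alpha>0$ implies, for each $k$,
$$\sum_p(c_{p,1}\sin\omega-c_{p,2}\cos\omega)\,e^{jp^T\nu(\omega)}=0. \tag{24}$$
This holds for all real $\omega$, and hence for all complex $\omega$.

Choose a real $\omega_0$ for which the numbers $p^T\nu'(\omega_0)$ are distinct. Put $\omega=\omega_0-jt$ and let $t\to\infty$. The exponential factor in (24) has modulus $\exp(p^T\nu'(\omega_0)\sinh t)$. If $c_p\ne0$, its prefactor is a nontrivial combination of $e^t$ and $e^{-t}$. For large $t$, the modulus of this prefactor lies between positive multiples of $e^{-t}$ and $e^t$.

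If (24) had any nonzero terms, the one with the largest $p^T\nu'(\omega_0)$ would therefore dominate the others, which is impossible. Hence all $c_p$ vanish, and $\mathrm E_\eta\hat\nu=0$ for all $\eta$.

It follows that the WMSE equals $1+\mathrm E\|\hat\nu\|^2\ge1$. The C-unbiased estimator $\hat\nu=0$ has WMSE equal to one. Condition C.2 holds in this model, so Theorem 1 and Proposition 2(c) give $B_{\rm LU}=1$. ∎
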